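# Online Bilateral Trade With Minimal Questions: Don't Waste a Refusal

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker who posts prices to a seller and a buyer needs two yes/no questions to close a trade. If they are asked simultaneously, regret of order $T^{2/3}$ is unavoidable even for i.i.d., mutually independent valuations with bounded densities, whereas observing the valuations gives $\sqrt T$. Bacchiocchi et al. [2025] showed that the second question can be dropped after a refusal. We show that it should be reused, as a non-binding question about another price.

With at most **two** sequential questions per round, we obtain $\tilde O(\sqrt T)$ regret for i.i.d. independent valuations. With **three**, we obtain the same rate for adversarial valuations. Both results hold under strong budget balance when densities are bounded, and under global budget balance with no density assumption. Both numbers are optimal, and simultaneous protocols need exactly one more question in each case. The first result extends to $n$ independent traders with $n$ questions, and to profit.

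We also determine what the seller's time is worth. Consider two questions, strong budget balance, and i.i.d. independent valuations with bounded densities. If the seller may be contacted without a willing buyer in $W$ rounds, the minimax regret is $\tilde\Theta\big(T/\sqrt{W+T^{2/3}}\big)$.

## 1 Introduction

In bilateral trade, a seller and a buyer hold private valuations for an object, and a broker tries to make it change hands when this increases welfare. No incentive-compatible, individually rational and budget-balanced mechanism always succeeds [Myerson and Satterthwaite, 1983]. The online version of the problem [Cesa-Bianchi et al., 2024a] therefore sets a different goal. The broker meets $T$ pairs of traders and competes with the gain from trade of the best fixed price.

The attainable regret depends on the feedback. With *full feedback*, both valuations are revealed after each round and the rate is $\sqrt T$. With *two-bit feedback*, each trader only accepts or refuses the posted price. The rate is then $T^{2/3}$ for i.i.d. independent valuations with bounded densities [Cesa-Bianchi et al., 2024a]. It is $T^{3/4}$ for adversarial valuations under global budget balance [Bernasconi et al., 2024, Chen et al., 2025].

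Bacchiocchi et al. [2025] observed that the two questions can be asked one after the other, and that the second is irrelevant to the trade once the first has been refused. They drop it and retain the rate $T^{2/3}$ for independent valuations. But a question that is irrelevant to the trade can be asked about any price, and to either trader. This leads to the two problems we study:

*How many yes/no questions per round are needed to learn as fast as with full feedback?*
*How much regret does the broker pay for sparing the seller?*

A platform may be unable to elicit a valuation, yet able to follow a refusal with "would another price have worked?". In our algorithms, prices are fixed before any question is asked, and follow-ups occur only after the trade has failed. Truthful answers are therefore weakly dominant, as in the full-feedback model, and we assume that traders give them.

**Our Results** We solve the first problem exactly.

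*Table 1: Smallest number of questions per round that allows $\tilde O(\sqrt T)$ regret. The entries hold under strong budget balance with densities bounded by a large enough constant, and under global budget balance with no density assumption.*

| Valuations | Sequential questions | Simultaneous questions |
|---|---|---|
| i.i.d., seller independent of buyer | **2** | **3** |
| i.i.d. correlated, or adversarial | **3** | **4** |

The upper-left entry (Theorem 1 and Corollary 1) improves the regret from $T^{2/3}$ to $\sqrt T$ under the assumptions of Bacchiocchi et al. [2025], with at most two bits per round. The density bound enters only through its logarithm. More generally, when a deal needs the consent of $n\ge2$ independent traders, a cap of $n$ questions allows $\tilde O(n^{5/2}\sqrt T)$ regret. This holds for gain from trade with bounded densities, and for profit without them.

The lower-left entry (Theorems 2 and 3) shows that three bits match full feedback against an adversary. By comparison, one trader's exact valuation together with the other's bit only gives $T^{2/3}$ [Chen et al., 2025, Jin, 2026].

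Theorem 4 solves the second problem for two questions, strong budget balance, and i.i.d. independent valuations with bounded densities. If the seller may be contacted without a willing buyer in $W$ rounds, the optimal regret is $\tilde\Theta(T/\sqrt{W+T^{2/3}})$. The rate of Bacchiocchi et al. [2025] is the endpoint $W=0$. In short:

*With independent traders, the question saved by a refusal is enough to reach the full-feedback rate.*

### 1.1 Challenges and Techniques

For independent valuations, let $F(p)=\mathbb P[S\le p]$ and $G(p)=\mathbb P[B\ge p]$. The expected gain from trade is [Cesa-Bianchi et al., 2024a]

$$\mathrm g(p)=F(p)\int_p^1G(z)\,dz+G(p)\int_0^pF(z)\,dz .$$

Two separate obstacles lead to the rate $T^{2/3}$. First, $F$ and $G$ must be estimated at many prices. Second, the integrals depend on prices that are too costly to post.

A follow-up to the *same* trader removes the first obstacle. The answers "no, yes" place the valuation in an interval, and intervals of small mass can be estimated with small variance. A follow-up to the *other* trader addresses the second obstacle, since it explores at no cost. However, refusals can be arbitrarily rare, so the integrals may remain poorly estimated. We show that this error shifts all surviving prices by nearly the same amount. The part that affects comparisons is multiplied by the probability of a refusal. Thus we learn *differences* of $\mathrm g$ at the parametric rate, even when we cannot learn $\mathrm g$ itself.

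Against an adversary, observations from different rounds cannot be combined in this way. We use the geometry of a single round instead. A higher price can beat the posted one only if the seller refuses, and a lower price only if the buyer does. If the appropriate trader is asked first, two questions remain precisely when the rival price might be better. They yield a bit whose mean is half the positive part of the rival's advantage. We combine these bits along a binary tree of prices, where only two nodes per level contribute variance.

### 1.2 Related Works

Our starting point is the asynchronous protocol of Bacchiocchi et al. [2025]. In their analysis, a small acceptance probability offsets a large estimation error. Lemma 5 is a counterpart for refusals, valid up to a common shift.

Cesa-Bianchi et al. [2024b] study smoothed adversaries, and Bernasconi et al. [2024] introduce global budget balance. From the latter we take the price grids and the idea of collecting profit first. Estimating the gain from trade by a randomized price goes back to Cesa-Bianchi et al. [2024a] and Azar et al. [2022]. The surrogate reward in eq. (1) is used by Jin [2026]. The perturbations in Theorem 3 follow the checkerboard idea of Cesa-Bianchi et al. [2024b] and Chen et al. [2025]. Brüstle et al. [2026] study profit under one- and two-bit feedback.

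The closest techniques concern pricing for a single buyer, where one bit gives the rate $T^{2/3}$ [Kleinberg and Leighton, 2003]. Dai et al. [2026] reach $\tilde O(\sqrt T)$ with small menus that implement interval queries. Our Lemma 4 is an interval-query estimator of the kind they study. Zuo [2026] proves $\tilde O(\sqrt T+K)$ regret for $K$ ordered experts with losses of bounded variation and two observations per round, and applies it to pricing. Our Lemma 8 has the same form, but neither reward is observed and the comparison is one-sided. In these works the buyer reveals more than the one bit needed for consent, and revenue is observable, so the second obstacle above does not arise.

We also use the hybrid regularizer of Bubeck et al. [2018] and the idea of chaining under partial feedback [Cesa-Bianchi et al., 2017]. Follow-up price questions are a classical survey device [Hanemann et al., 1991].

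## 2 Preliminaries

### 2.1 Bilateral Trade

Let $T\ge2$. At each time $t\in[T]$, a seller and a buyer arrive with valuations $S_t,B_t\in[0,1]$. The learner sets *terms* $(P_t,Q_t)\in[0,1]^2$. If a trade occurs, the seller receives $P_t$ and the buyer pays $Q_t$. We define

$$\mathrm{GFT}_t(p,q)=(B_t-S_t)\,\mathbb I\{S_t\le p,\ q\le B_t\},\qquad \mathrm{Prof}_t(p,q)=(q-p)\,\mathbb I\{S_t\le p,\ q\le B_t\}.$$

*Strong budget balance* (SBB) requires $P_t=Q_t$ for all $t$. *Global budget balance* (GBB) requires $\sum_t\mathrm{Prof}_t(P_t,Q_t)\ge0$ almost surely.

Valuations are *adversarial* if $(S_t,B_t)$ may depend on everything before round $t$, but not on the learner's fresh randomness. They are *independent* if the pairs are i.i.d. and $S_t$ is independent of $B_t$. They are *$L$-smooth*, for $L\ge1$, if given the past each of $S_t$ and $B_t$ has a density bounded by $L$.

### 2.2 Do Not Waste a Refusal: A Protocol With Follow-Ups

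Asking the seller at $y\in\mathbb R$ returns $\mathbb I\{S_t\le y\}$. Asking the buyer at $x\in\mathbb R$ returns $\mathbb I\{B_t\ge x\}$.

> **Online Protocol 1** Repeated bilateral trade with $k$ questions
>
> For $t=1,\dots,T$:
> 1. The learner commits to terms $(P_t,Q_t)$.
> 2. It asks at most $k$ questions, each of which may depend on the previous answers.
> 3. It earns $\mathrm{GFT}_t(P_t,Q_t)$ and sees only the answers.

We impose the *consent rule*: for all valuations that trade at the chosen terms, the seller must have been asked at $P_t$ and the buyer at $Q_t$. The valuations $(0,1)$ always trade, so $k\ge2$. For $k=2$, it follows that the first question is one of the terms and that a "yes" is followed by the other term. Only a refusal leaves any freedom.

A learner is *simultaneous* if it fixes all questions of a round before hearing an answer. Two simultaneous questions give the two-bit model. A round is *wasteful* if the seller is asked without the buyer having already accepted $Q_t$.

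**Regret** We measure performance by

$$R_T=\sup_{p\in[0,1]}\mathbb E\Big[\sum_{t=1}^T\big(\mathrm{GFT}_t(p,p)-\mathrm{GFT}_t(P_t,Q_t)\big)\Big].$$

For a fixed sequence of valuations, the benchmark is the best price in hindsight. We use the following known bounds.

**Fact 1.** *For independent valuations, the minimax regret is $\Omega(\sqrt T)$ with full feedback and $\Omega(T^{2/3})$ with two-bit feedback. This holds under SBB with densities bounded by an absolute constant [Cesa-Bianchi et al., 2024a, Theorems 2 and 4], and under GBB [Chen et al., 2025, Theorems 4 and 2].*

Since terms precede questions, full feedback can simulate Online Protocol 1. No value of $k$ can therefore beat $\sqrt T$.

### 2.3 Several Independent Traders

Our first algorithm works for any $n\ge2$ traders. In each round, trader $i$ has a value $V_i\in[-1,1]$. Values are independent across traders and i.i.d. across rounds. Asking trader $i$ at $c$ returns $\mathbb I\{V_i\ge c\}$.

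The learner commits to charges $a\in[-1,1]^n$, and a deal occurs if $V_i\ge a_i$ for all $i$. Consent now takes $n$ questions. For a known $\lambda\in[0,1]$, the expected reward is

$$r(a)=\mathbb E\Big[\Big(\lambda\sum_iV_i+(1-\lambda)\sum_ia_i\Big)\,\mathbb I\{V_i\ge a_i\ \forall i\}\Big].$$

This is gain from trade for $\lambda=1$ and profit for $\lambda=0$. SBB means $\sum_ia_i=0$. Bilateral trade is the case $V=(-S,B)$ and $a=(-P,Q)$.

## 3 Algorithms

### 3.1 Additional Notation

For bilateral trade we use a grid of $K$ *arms* with a subsidy $\Delta\in\{0,1/K\}$. Arm $k\in[K]$ has terms $(y_k,x_k)$, where $x_k=(k-1)/K$ and $y_k=x_k+\Delta$. The traders' total utility at this arm is

$$u_t(k)=\big((B_t-x_k)+(y_k-S_t)\big)\,\mathbb I\{S_t\le y_k,\ x_k\le B_t\}\in[0,2].\tag{1}$$

The arms that trade form an interval of $[K]$, on which $u_t$ has the constant value $B_t-S_t+\Delta$.

### 3.2 Independent Valuations

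Algorithm 2 receives a finite menu $\mathcal A\subset[-1,1]^n$ in which each coordinate takes at most $K\ge2$ values. It maintains a set of *active* vectors, initially $\mathcal A$. A charge is active for trader $i$ if it is the $i$-th coordinate of an active vector. Every round has the following form.

> $\mathrm{Follow}(i,c;j,z)$: Commit to an active vector with $a_i=c$, and ask trader $i$ at $c$. After a "yes", ask the others at their charges. After a "no", ask trader $j$ at $z$ and end the round.

This uses at most $n$ questions and obeys the consent rule.

Within a phase, let $\bar c_i$ be the largest active charge of trader $i$, and put

$$G_i(c)=\mathbb P[V_i\ge c],\quad \rho_i=1-G_i(\bar c_i),\quad D_i(c)=\int_c^{\bar c_i}G_i,\quad h_i=\int_{\bar c_i}^1G_i .$$

Since $\mathbb E[(V_i-c)^+]=D_i(c)+h_i$, independence gives

$$r(a)=\Big(\sum_ia_i\Big)\prod_iG_i(a_i)+\lambda\sum_i\big(D_i(a_i)+h_i\big)\prod_{j\ne i}G_j(a_j).\tag{2}$$

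Let $c_1<\dots<c_M$ be the active charges of trader $i$, and set $c_0=-2$. We arrange the intervals $[c_{l-1},c_l)$, in order, as the leaves of a binary tree of depth at most $m=\lceil\log_2K\rceil$. Each node is an interval $v=[c',c)$ whose right endpoint is active. We write $\mu_v=\mathbb P[V_i\in v]$. In $\mathrm{Follow}(i,c;i,c')$, the answers are "no, yes" exactly when $V_i\in v$.

> **Algorithm 2** Elimination with one follow-up
>
> Let $\ell=\ln(2KT^2)$. For phases $e=1,2,\dots$, until the horizon ends, set $\alpha=2^{-e}$, $\varepsilon=\alpha/(m+5)$ and $N=\lceil2\ell/\alpha^2\rceil$. Below, $\xi$ is drawn uniformly from $[-1,1]$ in every round.
>
> 1. For each trader $i$, proceed as follows.
>    - To *test* $v=[c',c)$ with bound $U$, run $\mathrm{Follow}(i,c;i,c')$ for $\lceil3U\ell/\varepsilon^2\rceil$ rounds. Let $\hat\mu_v$ be the frequency of "no, yes".
>    - Test the root with bound $1$. Whenever a tested internal node has $\hat\mu_v\ge3\varepsilon$, *expand* it by testing both children with bound $\hat\mu_v+\varepsilon$.
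>    - For each active $c$, split $[c_0,c)$ into maximal nodes. Let $1-\hat G_i(c)$ be the sum of $\hat\mu_v$ over the tested ones, capped at $1$. Put $\hat\rho_i=1-\hat G_i(\bar c_i)$.
> 2. For each $i$, run $\mathrm{Follow}(i,\bar c_i;i,\xi)$ for $N$ rounds. For each active $c$, let $\hat D_i(c)$ be the average of $2\,\mathbb I\{c\le\xi\le\bar c_i,\ \xi\le V_i\}$.
> 3. For each $i$, choose $j\ne i$ maximizing $\hat\rho_j$, and run $\mathrm{Follow}(j,\bar c_j;i,\xi)$ for $N$ rounds. Let $\hat Y_i$ be the average of $2\,\mathbb I\{V_j<\bar c_j,\ \bar c_i\le\xi\le V_i\}$. Let $\hat h_i$ minimize $|\hat\rho_jh-\hat Y_i|$ over $h\in[0,2]$.
> 4. Define $\hat r$ by inserting $\hat G_i,\hat D_i,\hat h_i$ into eq. (2). Keep the active vectors whose $\hat r$ is within $26n^2\alpha$ of the largest.

The indicator in Step 2 is observable: if trader $i$ accepts $\bar c_i$, then she also accepts every $\xi\le\bar c_i$.

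### 3.3 Adversarial Valuations

Let $K=2^m$ with $m\ge1$, and arrange the arms in order as the leaves of a complete binary tree. We identify each node with its set of arms. Let $\mathcal D$ be the Bregman divergence of

$$\Psi(\pi)=\frac1\eta\sum_k\pi(k)\ln\pi(k)-8m\sum_k\ln\pi(k),\qquad\eta=\frac1{\sqrt{8mT}}.$$

> **Algorithm 3** Mirror descent with three questions
>
> Let $\pi_1$ be uniform on $[K]$. For $t=1,2,\dots$:
>
> 1. Draw $i\sim\pi_t$, and draw $v$ uniformly among its $m$ proper ancestors. Let $A$ be the child of $v$ containing $i$, and $A'$ the other child. Draw $j$ from $\pi_t$ conditioned on $A'$.
> 2. Draw $\xi$ uniformly from $[0,1]$. Let $(y,x)$ be $(y_j,x_j+\xi)$ or $(y_j-\xi,x_j)$, with equal probability.
> 3. Commit to arm $i$. If $j>i$, ask the seller at $y_i$. Otherwise, ask the buyer at $x_i$.
> 4. After a "yes", ask the other trader at their term and set $Z=0$. After a "no", ask the seller at $y$ and the buyer at $x$, and set $Z=\mathbb I\{S_t\le y,\ x\le B_t\}$.
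> 5. Set
> $$\hat u_t(k)=\frac{2mZ}{\pi_t(A)}\Big(\mathbb I\{k\in A'\}-\frac{\pi_t(A')}{\pi_t(v)}\,\mathbb I\{k\in v\}\Big).$$
> Let $\pi_{t+1}$ maximize $\langle\pi,\hat u_t\rangle-\mathcal D(\pi,\pi_t)$ over distributions on $[K]$.

The logarithmic barrier keeps all probabilities positive.

## 4 Regret Analysis

Proofs not given in this section or the next appear under Omitted Proofs.

### 4.1 Restrict the Prices and Fund the Subsidies

**Lemma 1.** *Fix $p\in[0,1]$, and let $k$ satisfy $x_k\le p\le x_k+1/K$. If $\Delta=0$ and valuations are $L$-smooth, then $\mathbb E[\mathrm{GFT}_t(p,p)-u_t(k)]\le L/K$. If $\Delta=1/K$, then $\mathrm{GFT}_t(p,p)\le u_t(k)$. In both cases, every arm $i$ has $\mathrm{GFT}_t(y_i,x_i)\ge u_t(i)-\Delta$ and $\mathrm{Prof}_t(y_i,x_i)\ge-\Delta$.*

*Proof.* Suppose $p$ trades. If $\Delta=0$, then arm $k$ trades too unless $x_k<S_t\le p$, an event of probability at most $L/K$. If $\Delta=1/K$, then arm $k$ always trades too. The claims now follow from eq. (1). □

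With $\Delta=1/K$, a reserve of $T/K$ covers all subsidies. The first phase of Bernasconi et al. [2024], analyzed multiplicatively, collects it cheaply enough.

**Lemma 2.** *Let $K=2^m\in[\sqrt T,2\sqrt T)$. There is a procedure that uses terms with $P_t\le Q_t$, asks only those terms, and has the following property. Let $\tau$ be the first round at which its total profit reaches $T/K$, with $\tau=T$ if there is none. Then, for adversarial valuations and every $p$,*

$$\mathbb E\Big[\sum_{t\le\tau}\mathrm{GFT}_t(p,p)\Big]=O(\sqrt T\log^3T).$$

The procedure's own gain from trade is nonnegative, so this also bounds its regret.

### 4.2 Define a Clean Event

Let $\mathcal E$ be the event that every estimate completed by Algorithm 2 satisfies the corresponding inequality among

$$|\hat\mu_v-\mu_v|\le\varepsilon,\qquad|\hat D_i(c)-D_i(c)|\le\alpha,\qquad|\hat Y_i-\rho_jh_i|\le\alpha,$$

where $j$ is the trader chosen for $i$ in Step 3.

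**Lemma 3.** *We have $\mathbb P[\mathcal E]\ge1-1/T$.*

The cost of expanding a node is proportional to its mass, and the masses on one level sum to at most one. This explains the next lemma.

**Lemma 4.** *Let $\Gamma=16n(m+5)^3\ell$. On $\mathcal E$, each phase lasts at most $\Gamma/\alpha^2$ rounds. In each completed phase, $|\hat G_i(c)-G_i(c)|\le\alpha$ for all $i$ and all active $c$.*

### 4.3 Bound the Regret for Independent Valuations

The clean event does not make $\hat h_i$ accurate. The following lemma shows that accuracy is not needed.

**Lemma 5.** *On $\mathcal E$, each completed phase has a number $\kappa$ such that $|\hat r(a)-r(a)-\kappa|\le13n^2\alpha$ for all vectors $a$ active in that phase.*

Elimination is unaffected by $\kappa$. Phase $e$ therefore spends $\tilde O(n4^e)$ rounds on vectors with gap $O(n^22^{-e})$, which gives our first main result.

**Theorem 1.** *In the model of Section 2.3, let $\mathcal A$ be a menu with at most $K$ values per coordinate. Algorithm 2 asks at most $n$ questions per round. Its expected regret against the best vector of $\mathcal A$ is $O\big(n^{5/2}\sqrt T\log^2(KT)\big)$.*

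**Corollary 1.** *For independent valuations, two questions per round suffice for:*

1. *$R_T=O(\sqrt T\log^2(LT))$ under SBB, if valuations are $L$-smooth;*
2. *$R_T=O(\sqrt T\log^3T)$ under GBB, with no density assumption.*

*For $n$ independent traders, $n$ questions per round suffice for:*

3. *gain-from-trade regret $O(n^{5/2}\sqrt T\log^2(LT))$ under SBB against the best SBB charges, if densities are at most $L$;*
4. *profit regret $O(n^{5/2}\sqrt T\log^2T)$ against the best fixed charges, with no density assumption or budget constraint.*

### 4.4 Bound the Regret for Adversarial Valuations

In the next two lemmas we condition on the past and on $(S_t,B_t)$, and we drop the index $t$.

**Lemma 6.** *In Algorithm 3, the mean of $Z$ given $i$ and $j$ is $\frac12(u(j)-u(i))^+$.*

*Proof.* Let $j>i$; the other case is symmetric. Suppose the seller accepts $y_i$. A trade at $j$ then implies $B\ge x_j\ge x_i$, and hence a trade at $i$. So $u(j)\le u(i)$, and both sides are zero.

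Suppose instead that she refuses, so that $u(i)=0$. If arm $j$ does not trade, then $Z=0$. If it does, then $Z=1$ with probability $\frac12(B-x_j)+\frac12(y_j-S)=\frac12u(j)$. □

**Lemma 7.** *For every $k$, we have $\pi(k)\hat u(k)\le2m$ and $\mathbb E[\hat u(k)]=u(k)-\langle\pi,u\rangle$. Moreover, $\mathbb E\big[\sum_k\pi(k)\hat u(k)^2\big]\le8m^2$.*

For the usual bandit estimator, the last quantity can be of order $K$. Here $K$ enters the regret polynomially only through the barrier, as an additive term.

**Lemma 8.** *Run Algorithm 3 for $T'\le T$ rounds against adversarial valuations, and let $i_t$ be the arm it plays. For every arm $k$,*

$$\mathbb E\Big[\sum_{t\le T'}\big(u_t(k)-u_t(i_t)\big)\Big]\le6\sqrt{m^3T}+8mK\ln T+2 .$$

**Theorem 2.** *For adversarial valuations, three questions per round suffice for $R_T=O(\sqrt T\log^3T)$ under GBB. If the valuations are also $L$-smooth, three questions suffice for $R_T=O(\sqrt{LT}\log^2(LT))$ under SBB.*

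*Proof.* For SBB, take $\Delta=0$ and $K=2^m\in[\sqrt{LT},2\sqrt{LT})$, and add the bounds of Lemmas 1 and 8.

For GBB, run the procedure of Lemma 2 until $\tau$. Then run Algorithm 3 with the same $K$ and $\Delta=1/K$. The reserve covers all later losses. Apply Lemma 8 conditionally on the first $\tau$ rounds. By Lemma 1, the later rounds contribute at most its bound plus $T/K$. □

## 5 Lower Bounds

### 5.1 Correlation Requires a Third Question

**Theorem 3.** *Consider a GBB learner that asks two sequential questions per round, or three simultaneous ones. It has $R_T=\Omega(T^{2/3})$ on some i.i.d. instance with joint density at most $8$.*

The hard instances share their marginals, so two questions to the same trader do not distinguish them. A single question to the seller cannot isolate the thin strip on which they differ.

We can now read off Table 1. The sequential upper bounds are Corollary 1 and Theorem 2. Both algorithms select their follow-ups before hearing the first answer. Asking these together with both terms gives simultaneous learners with one more question. The lower bounds come from the consent rule, Fact 1, and Theorem 3, which covers SBB because SBB implies GBB.

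### 5.2 The Value of the Seller's Time

**Theorem 4.** *Fix $L\ge6$, and let $0\le W\le T$ be an integer. Consider independent $L$-smooth valuations, and two-question SBB learners with at most $W$ wasteful rounds in expectation on every such instance. The minimax regret is*

$$\tilde\Theta\Big(\frac{T}{\sqrt{W+T^{2/3}}}\Big).$$

In the hard instances, the choice between two good prices depends on the lower tail of the seller's valuation. The learner can probe this tail only by posting a bad price, or by calling the seller after the buyer has refused.

## 6 Conclusions, Limitations, and Future Research

We determined how many price questions per round are needed for the full-feedback rate, under SBB with bounded densities and under GBB without them. The answer is two for independent valuations and three for correlated or adversarial ones. In each case, asynchrony saves exactly one question.

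Our follow-ups do not affect the trade, so traders have no strict incentive to answer them correctly. It would be useful to understand traders who sometimes ignore them. Our SBB algorithms need an upper bound on $L$, and against an adversary the regret depends polynomially on it. Finally, Algorithm 2 enumerates its menu, which can be exponential in $n$. We leave open whether the same regret is attainable in time polynomial in $n$.

## Omitted Proofs

### Proof of Lemma 2

Let $\mathcal F$ consist of the pairs $(y,y+2^j/K)\in[0,1]^2$ with $y$ a multiple of $1/K$ and $0\le j\le m$. Its size is $M\le K(m+1)$.

Fix $p$, and let $p^-\le p\le p^+$ be consecutive multiples of $1/K$ in $[0,1]$. If $S_t\le p\le B_t$, then

$$B_t-S_t\le(B_t-p^+)^++(p^--S_t)^++1/K .$$

If $B_t-p^+\ge1/K$, choose $j$ with $2^j/K\le B_t-p^+<2^{j+1}/K$. The pair $(p^+,p^++2^j/K)$ then trades and earns at least $(B_t-p^+)/2$. The pairs $(p^--2^j/K,p^-)$ handle the seller's part in the same way. Hence there is $\mathcal F_p\subseteq\mathcal F$, of size at most $2(m+1)$, such that for all valuations

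$$\mathrm{GFT}_t(p,p)\le\frac3K+2\sum_{a\in\mathcal F_p}\mathrm{Prof}_t(a).\tag{3}$$

The procedure is the standard Exp3 algorithm on $\mathcal F$ with exploration rate $1/2$. Weights $w_a$ start at $1$, and pair $a$ is played with probability $q_a=\frac{w_a}{2\sum_bw_b}+\frac1{2M}$. Put $\hat x_t(a)=\mathrm{Prof}_t(a)\,\mathbb I\{a\text{ is played}\}/q_a\in[0,2M]$, and multiply $w_a$ by $\exp(\hat x_t(a)/(2M))$.

We have $e^z\le1+2z$ on $[0,1]$ and $w_a/\sum_bw_b\le2q_a$. So in round $t$ the total weight grows by a factor of at most $1+2\,\mathrm{Prof}_t(P_t,Q_t)/M$. The profit collected up to $\tau$ is at most $T/K+1$. Comparing $w_a$ with the total weight gives

$$\sum_{t\le\tau}\hat x_t(a)\le2M\ln M+4(T/K+1).$$

The event $\{t\le\tau\}$ is determined before round $t$, and $\hat x_t(a)$ is conditionally unbiased. The same bound therefore holds for $\mathbb E\sum_{t\le\tau}\mathrm{Prof}_t(a)$. Summing eq. (3) over $t\le\tau$ proves the claim. □

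### Proof of Lemma 3

Call a test, or a block of $N$ rounds in Step 2 or 3, a *batch*. At most $T$ batches start, and each yields at most $K$ estimates. Condition on the history at the start of a batch, and suppose all earlier estimates were accurate.

For a test of $v$ with bound $U$, we have $\varepsilon\le U$ and $\mu_v\le U$. For the root this is clear. For any other node it follows from the accuracy of its parent's estimate. With $N_v\ge3U\ell/\varepsilon^2$ samples, Bernstein's inequality bounds the failure probability by

$$2\exp\Big(-\frac{N_v\varepsilon^2}{2U+2\varepsilon/3}\Big)\le2e^{-\ell}.$$

The variables averaged in Steps 2 and 3 lie in $[0,2]$. Their means are $D_i(c)$ and, by independence of $V_i$ and $V_j$, $\rho_jh_i$. Hoeffding's inequality bounds each failure probability by $2e^{-N\alpha^2/2}\le2e^{-\ell}$. A union bound over the first failing batch gives $2KTe^{-\ell}=1/T$. □

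### Proof of Lemma 4

An expanded node has $\mu_v\ge2\varepsilon$. Its children are therefore tested with a bound $U\le\mu_v+2\varepsilon\le2\mu_v$, and the two tests take at most $8U\ell/\varepsilon^2\le16\mu_v\ell/\varepsilon^2$ rounds. Nodes of equal depth are disjoint. Including the root, Step 1 takes at most $(16m+4)\ell/\varepsilon^2$ rounds per trader. Steps 2 and 3 take at most $6\ell/\alpha^2$ per trader. The total is at most $\Gamma/\alpha^2$.

Next, $1-G_i(c_l)$ is the mass of $[c_0,c_l)$. If $l=M$, this interval is the root and the error is at most $\varepsilon$. Otherwise, its maximal nodes are the left siblings of nodes on the path from the root to the leaf $[c_l,c_{l+1})$. There are at most $m$ of them, and each tested one contributes an error of at most $\varepsilon$.

If some are untested, they all lie inside the first unexpanded node of that path. This is a tested internal node with estimate below $3\varepsilon$, so their total mass is at most $4\varepsilon$. The error is thus at most $(m+4)\varepsilon\le\alpha$, and capping does not increase it. □

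### Proof of Lemma 5

Fix $i$, and let $j$ be the trader chosen in Step 3. By Lemma 4 and $h_i\in[0,2]$, we have $|\hat\rho_jh_i-\hat Y_i|\le3\alpha$. The minimizer $\hat h_i$ satisfies the same inequality, so $\hat\rho_j|\hat h_i-h_i|\le6\alpha$. Every $k\ne i$ has $\rho_k\le\hat\rho_k+\alpha\le\hat\rho_j+\alpha$. Hence

$$\rho_k\,|\hat h_i-h_i|\le8\alpha\qquad\text{for all }k\ne i.\tag{4}$$

Fix an active $a$. Put $\Pi_i=\prod_{k\ne i}G_k(a_k)$, and define $\hat\Pi_i$ likewise. Then $|\hat\Pi_i-\Pi_i|\le(n-1)\alpha$. Since $a_k\le\bar c_k$, we also have $0\le1-\Pi_i\le\sum_{k\ne i}\rho_k$. Omitting the argument $a_i$,

$$\begin{aligned}&(\hat D_i+\hat h_i)\hat\Pi_i-(D_i+h_i)\Pi_i-(\hat h_i-h_i)\\&\qquad=(\hat D_i+\hat h_i)(\hat\Pi_i-\Pi_i)+(\hat D_i-D_i)\Pi_i-(\hat h_i-h_i)(1-\Pi_i).\end{aligned}$$

By eq. (4), the absolute value is at most $4(n-1)\alpha+\alpha+8(n-1)\alpha\le12n\alpha$. The first term of eq. (2) has error at most $n^2\alpha$. Summing over $i$ proves the claim with $\kappa=\lambda\sum_i(\hat h_i-h_i)$. □

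### Proof of Theorem 1

The charges of a round are independent of its values. So the regret is the expected sum of the gaps $\max_{\mathcal A}r-r(a_t)\in[0,2n]$. By Lemma 3, the complement of $\mathcal E$ contributes at most $2n$.

On $\mathcal E$, Lemma 5 shows that a maximizer of $r$ is never eliminated, and that every survivor of phase $e$ has gap at most $52n^22^{-e}$. Thus every vector active in phase $e$ has gap at most $104n^22^{-e}$. This also holds for $e=1$.

By Lemma 4, the phases with $2^{-e}>\sqrt{\Gamma/T}$ contribute at most $104n^2\Gamma\sum_e2^e\le208n^2\sqrt{\Gamma T}$. The other phases last at most $T$ rounds in total and contribute at most $104n^2\sqrt{\Gamma T}$. Finally, $\Gamma=O(n\log^4(KT))$. □

### Proof of Corollary 1

*Part 1.* Use the menu $\{(-y_k,x_k)\}_{k\in[K]}$ with $\Delta=0$ and $K=\lceil LT\rceil$. By Lemma 1, discretization costs at most $1$.

*Part 2.* Run the procedure of Lemma 2. Then run Algorithm 2 on the same kind of menu, with that lemma's $K$ and $\Delta=1/K$. The reserve ensures GBB. The valuations after $\tau$ are still i.i.d., and stopping Algorithm 2 early cannot increase its sum of gaps. By Lemma 1, discretization costs at most $T/K$.

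*Part 3.* Use the zero-sum vectors whose coordinates are multiples of $1/K'$, where $K'=\lceil LT\rceil$. For any zero-sum $a$, the fractional parts of the numbers $K'a_i$ sum to an integer. Round that many nonintegral coordinates up and the others down. This gives a menu vector within $1/K'$ of $a$ in each coordinate. The outcome changes with probability at most $nL/K'$, so $r$ changes by at most $n^2/T$.

*Part 4.* Use all vectors of multiples of $1/T$. The zero vector has profit zero, so it suffices to approximate vectors with $\sum_ia_i>0$. Rounding such a vector down does not decrease the probability of a deal, and it loses at most $n/T$ per deal. □

### Proof of Lemma 7

On $A'$ we have $\hat u=2mZ/\pi(v)$, and elsewhere $\hat u\le0$. This gives the first claim.

For a child $A$ of $v$, let $\chi_A(k)=\mathbb I\{k\in A\}-\frac{\pi(A)}{\pi(v)}\mathbb I\{k\in v\}$. For siblings $A$ and $A'$,

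$$\chi_{A'}=-\chi_A,\qquad\sum_k\pi(k)\chi_{A'}(k)^2=\frac{\pi(A)\pi(A')}{\pi(v)}\le\pi(A).$$

The ordered pair $(A,A')$ is selected with probability $\pi(A)/m$. Given this, $i$ and $j$ are independent, with laws $\pi(\cdot\mid A)$ and $\pi(\cdot\mid A')$. Let $z(A,A')$ be the conditional mean of $Z$, and let $\bar u(A)$ be the mean of $u$ under $\pi(\cdot\mid A)$. Lemma 6 and $u\in[0,2]$ give

$$2z(A,A')-2z(A',A)=\bar u(A')-\bar u(A),\qquad z(A,A')+z(A',A)\le\mathbb I\{u\text{ is not constant on }v\}.$$

Writing $v_0,v_1$ for the children of $v$, we obtain

$$\mathbb E[\hat u(k)]=\sum_{(A,A')}2z(A,A')\chi_{A'}(k)=\sum_v\big(\bar u(v_1)-\bar u(v_0)\big)\chi_{v_1}(k).$$

The term of $v$ vanishes if $k\notin v$, and equals $\bar u(v_b)-\bar u(v)$ if $k\in v_b$. The sum therefore telescopes to $u(k)-\langle\pi,u\rangle$.

Since $Z^2=Z$,

$$\mathbb E\Big[\sum_k\pi(k)\hat u(k)^2\Big]\le\sum_{(A,A')}\frac{\pi(A)}m\cdot\frac{4m^2z(A,A')}{\pi(A)^2}\cdot\pi(A)\le4m\,\big|\{v:u\text{ is not constant on }v\}\big|.$$

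The function $u$ changes value at most twice along $[K]$. Each of the $m$ levels of internal nodes thus contains at most two such nodes. □

### Proof of Lemma 8

For any positive distribution $q$, the optimality condition for $\pi_{t+1}$ and the three-point identity give

$$\langle\hat u_t,q-\pi_t\rangle=\mathcal D(q,\pi_t)-\mathcal D(q,\pi_{t+1})+\big[\langle\hat u_t,\pi_{t+1}-\pi_t\rangle-\mathcal D(\pi_{t+1},\pi_t)\big].$$

The bracket is a sum over arms $l$. With $p=\pi_t(l)$, $a=\hat u_t(l)$ and $s=\pi_{t+1}(l)/p$, the summand is

$$pa(s-1)-\frac p\eta(s\ln s-s+1)-8m(s-1-\ln s).$$

Both subtracted terms are nonnegative. If $s\le2$, then $s\ln s-s+1\ge(s-1)^2/4$, so the summand is at most $\eta pa^2$. If $s>2$, then $s-1-\ln s\ge(s-1)/4$. Since $pa\le2m$ by Lemma 7, the summand is then nonpositive. The bracket is therefore at most $\eta\sum_l\pi_t(l)\hat u_t(l)^2$.

Take $q=(1-1/T)e_k+\pi_1/T$, where $e_k$ is the point mass at $k$. Then $\mathcal D(q,\pi_1)\le m/\eta+8mK\ln T$. Sum over $t$ and apply Lemma 7. The common shift in $\mathbb E[\hat u_t]$ disappears because the entries of $q-\pi_t$ sum to zero. We get

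$$\mathbb E\sum_{t\le T'}\langle u_t,q-\pi_t\rangle\le\frac m\eta+8\eta m^2T+8mK\ln T\le6\sqrt{m^3T}+8mK\ln T .$$

Replacing $q$ by $e_k$ costs at most $2$, and $i_t$ is drawn from $\pi_t$. □

### Proof of Theorem 3

Below, $C$ is a sufficiently large absolute constant, and $\delta=1/32$.

**Instances.** In instance $0$, $S$ is uniform on $[0,3/4]$, and $H=B-S$ is uniform on $[0,1/4]$ and independent of $S$. The joint density $f_0$ equals $16/3$ on its support. Put $J=[21\delta,22\delta]$ and $X=[25\delta,27\delta]$. The support contains $[20\delta,23\delta]\times X$.

Partition $J$ into $K$ equal intervals $J_k$. Let $\varphi_k$ be $+1$ on the left half of $J_k$ and $-1$ on its right half. Let $\psi$ be $-1$ on the left half of $X$ and $+1$ on its right half. Both functions vanish elsewhere. Instance $k\in[K]$ has density

$$f_k(s,b)=f_0(s,b)\big(1+\tfrac12\varphi_k(s)\psi(b)\big),\qquad f_0/2\le f_k\le8.$$

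We write $\mathbb P_k$, $\mathbb E_k$ and $R^k$ for probability, expectation and regret in instance $k$.

**Rewards.** Let $\Phi_k(p,q)=\mathbb E_k[\mathrm{GFT}_t(p,q)+\mathrm{Prof}_t(p,q)]$. Under GBB, the learner's expected gain from trade is at most $\mathbb E_k\sum_t\Phi_k(P_t,Q_t)$.

In instance $0$, condition on $H$ and put $d=p-q$. A trade requires $S\in[q-H,p]$, which has probability at most $\frac43(H+d)^+$. It contributes $H-d$. Hence

$$\Phi_0(p,q)\le\tfrac43\,\mathbb E\big[(H^2-d^2)^+\big]\le\tfrac1{36},$$

with equality throughout when $p=q\in[1/4,3/4]$. Replacing $p$ by $\min\{p,3/4\}$ cannot decrease $\Phi_0$. So for $q\in X$ we may assume $|d|\ge\delta$, which gives $\Phi_0(p,q)\le1/36-c_0$ for an absolute $c_0>0$. With $N_X=\mathbb E_0|\{t:Q_t\in X\}|$, we obtain

$$R^0\ge c_0N_X.\tag{5}$$

For the other instances,

$$\Phi_k(p,q)-\Phi_0(p,q)=\frac83\int_{s\le p}\int_{b\ge q}(b-s+q-p)\,\varphi_k(s)\psi(b)\,db\,ds .$$

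This is always at most $C/K$. It vanishes if $p$ lies to the left of $J_k$. It is at most $C/K^2$ if $p$ lies to the right, because $\int\varphi_k=0$ and $|\int s\varphi_k(s)\,ds|=(\delta/2K)^2$. When $p=q$ is the midpoint of $J_k$, it equals $c_1/K$ with $c_1=4\delta^3/3$. With $N_k=|\{t:P_t\in J_k\}|$, it follows that

$$R^k\ge\frac{c_1T}K-\frac{CT}{K^2}-\frac CK\,\mathbb E_k[N_k].\tag{6}$$

**Information.** Fix the learner's random seed and the past answers. The possible answers of a round partition $[0,1]^2$ into at most eight rectangles $E=I\times I'$. We ignore those of probability zero. We have

$$\mathbb P_k(E)-\mathbb P_0(E)=\frac83\Big(\int_I\varphi_k\Big)\Big(\int_{I'}\psi\Big).$$

This is nonzero only if $J_k$ has an endpoint of $I$ in its interior, hence for at most two values of $k$. Put

$$\sigma(E)=\sum_k\frac{(\mathbb P_k(E)-\mathbb P_0(E))^2}{\mathbb P_0(E)}.$$

The KL divergence is at most the $\chi^2$ divergence, and $f_k\ge f_0/2$. So the round contributes at most $2\sum_E\sigma(E)$ to $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$. We bound $\sigma(E)$ in three ways.

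- If no buyer question on the path to $E$ has its price in $X$, then $\int_{I'}\psi=0$ and $\sigma(E)=0$.
- If the path has at most one seller question, then $\sigma(E)=O(1/K^2)$. Indeed, $\sigma(E)=0$ unless that question's price lies in the interior of $J$. In that case $I$ contains $[20\delta,21\delta]$ or $[22\delta,23\delta]$. So $\mathbb P_0(E)\ge\frac{16}3\delta\,|I'\cap X|$, whereas $|\mathbb P_k(E)-\mathbb P_0(E)|\le\frac{4\delta}{3K}|I'\cap X|$.
- In every case $\sigma(E)=O(1/K)$, since Cauchy–Schwarz bounds each nonzero term by $\frac14\int f_0\varphi_k^2\psi^2$.

With two sequential questions, one of the first two cases always applies. With three simultaneous questions, the consent rule forces both terms to be asked. Either there is just one seller question, or $Q_t$ is the only buyer question. The third case is thus needed only when $Q_t\in X$. By the chain rule, the laws of the whole interaction satisfy

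$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le C\Big(\frac T{K^3}+\frac{N_X}{K^2}\Big).$$

**Conclusion.** Let $K=\lceil\beta T^{1/3}\rceil$ for a constant $\beta\ge1$. If $N_X\ge T^{2/3}$, then eq. (5) proves the theorem. Otherwise, the average divergence is at most $2C/\beta^2$. Pinsker's and Jensen's inequalities, together with $\sum_kN_k\le T$, give

$$\frac1K\sum_k\mathbb E_k[N_k]\le\frac TK+\frac{T\sqrt C}\beta .$$

For a large enough absolute $\beta$, averaging eq. (6) yields $\frac1K\sum_kR^k\ge c_1T/(2K)=\Omega(T^{2/3})$. □

### Proof of Theorem 4

**Upper bound.** For $W<T^{2/3}$, we use Theorem 1 of Bacchiocchi et al. [2025]. For independent $L$-smooth valuations and fixed $L$, it gives an SBB learner with regret $\tilde O(T^{2/3})$ and no wasteful rounds.

For $W\ge T^{2/3}$, run the learner of Corollary 1(1) for $W$ rounds. Then keep posting one active price, asking the buyer first and the seller only after a "yes". Let $e$ be the first phase that was not completed. On $\mathcal E$, Lemma 4 gives $W\le\frac43\Gamma4^e$. By the proof of Theorem 1, the chosen price has gap $O(2^{-e})=O(\sqrt{\Gamma/W})$. The total regret is $\tilde O(T/\sqrt W)$.

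**Lower bound.** Let $\theta=1/(2\sqrt{W+T^{2/3}})\le1/2$. The buyer has density $7/2$ on $[2/7,3/7]\cup[6/7,1]$. Start from a seller with density $7/2$ on $[0,1/7]\cup[4/7,5/7]$. In instance $\pm$, multiply her density by $1\pm\theta$ on $[0,1/28]$ and by $1\mp\theta$ on $(1/28,1/14]$. This changes her mean by $\mp\gamma$, where $\gamma=\theta/224$. All densities are below $6$.

At prices $p\le1/2$, only sellers in $[0,1/7]$ can trade. The best such price is $2/7$, where they trade with every buyer, and its expected gain is $2/7\pm\gamma$. At prices $p>1/2$, only buyers in $[6/7,1]$ can trade. The best such price is $6/7$, with expected gain $2/7\pm\gamma/2$.

Thus prices above $1/2$ lose at least $\gamma/2$ in instance $+$, and all other prices lose at least $\gamma/2$ in instance $-$. A price below $1/14$ gains at most $1/4$, so it loses at least $1/28$ in instance $+$.

Consider a round with $P_t\ge1/14$. By the consent rule, it opens with a question at $P_t$. Its second question is one of the following:

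- a question to the buyer;
- a question to the seller at $P_t$, after the buyer's acceptance;
- a question to the seller after her own refusal, which implies $S_t>1/14$;
- a question to the seller after the buyer's refusal.

The first answer has the same law in both instances. So does the second, conditionally on the first, in the first three cases. In the last case the round is wasteful. By independence and data processing, the second answer then has conditional divergence at most that of the two seller laws, namely

$$\frac\theta4\ln\frac{1+\theta}{1-\theta}\le\theta^2 .$$

The same bound applies to an entire round with $P_t<1/14$. Let $N_0$ be the expected number of such rounds in instance $+$. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\theta^2(N_0+W)$.

If $N_0\ge T^{2/3}$, then $R^+\ge T^{2/3}/28$, which suffices. Otherwise the divergence is at most $1/4$, and the total variation distance is below $1/2$. Then

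$$R^++R^-\ge\frac\gamma2\sum_{t=1}^T\big(\mathbb P_+[P_t>1/2]+\mathbb P_-[P_t\le1/2]\big)\ge\frac{\gamma T}4=\Omega\Big(\frac T{\sqrt{W+T^{2/3}}}\Big).\qquad\square$$
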